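\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\GM}{\mathsf G}
\newcommand{\de}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Fractional Subadditivity and the Limiting Free Energies\\ of Symmetric Random Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sellke proved that the expected free energy $F$ is subadditive for two independent random Hamiltonians if one of them is invariant in law under a transitive compact group. We strengthen this to a fractional inequality for Hamiltonians that may share disorder, and prove a converse. Together with monotonicity and non-negativity of entropy, the new inequality characterizes the limits of $\beta\mapsto N^{-1}F(\sum_i\beta_iH_{N,i})$ for independent, centered, invariant Hamiltonians on $\{-1,1\}^N$, with interactions of any order allowed. At finite size we prove the reverse bound $e^{2F(H_1+H_2)}\ge e^{2F(H_1)}+e^{2F(H_2)}-1$ for independent centered Hamiltonians, one of them invariant. This determines the exact range of these three free energies. The fractional inequality also holds for matrices, and yields a characterization of the limiting free energies of Pauli Hamiltonians with independent centered Gaussian couplings of any order.
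\end{abstract}

\section{A Fractional Subadditivity Result and Its Converse}

Symmetry of the disorder constrains the free energy of a random Hamiltonian. Sellke \cite{Sellke} found one such constraint, subadditivity, which needs no further assumption on the distribution. This paper asks what else symmetry implies, and gives a complete answer at leading order in the system size.

We work in the setting of \cite{Sellke}. A compact group $\cG$ acts continuously and transitively on a compact metric space $\Sigma$. The invariant probability measure is denoted by $\mu$; it has full support. A \emph{Hamiltonian} is a random continuous function $H:\Sigma\to\R$, and we write
\[
Z(H)=\int e^{H}\,\de\mu,\qquad F(H)=\E\log Z(H),\qquad \rho_H=\frac{e^H}{Z(H)}.
\]
All free energies are assumed finite. Put $H^g(\sigma)=H(g\sigma)$. We call $H$ \emph{invariant} if $H^g$ has the law of $H$ for every $g\in\cG$. We call it \emph{centered} if $\E\|H\|_\infty<\infty$ and $\E\int H\,\de\mu=0$. A centered invariant Hamiltonian has $\E H(\sigma)=0$ for every $\sigma$. The main result of \cite{Sellke} is that
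\begin{equation}\label{eq:sellke}
F(H_1+H_2)\le F(H_1)+F(H_2)
\end{equation}
if $H_1,H_2$ are independent and $H_1$ is invariant. This is the case $m=n=2$, $S_k=\{k\}$, $\alpha_k=1$ of our first theorem.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be independent random elements. For $k\in[m]$, let the Hamiltonian $H_k$ be a measurable function of $(X_i)_{i\in S_k}$, where $S_k\subseteq[n]$. Suppose that $\alpha_1,\dots,\alpha_m\ge0$ satisfy
\begin{equation}\label{eq:weights}
\sum_{k:\,i\in S_k}\alpha_k\le1\quad\text{for all }i\in[n],
\qquad\qquad
\sum_{k:\,H_k\text{ not invariant}}\alpha_k\le1 .
\end{equation}
Then
\[
F\Big(\sum_k\alpha_kH_k\Big)\le\sum_k\alpha_kF(H_k).
\]
\end{theorem}

\begin{proof}
Write $\rho_k=\rho_{H_k}$. As observed in \cite{Sellke}, invariance of $H_k$ gives $\E\rho_k\equiv1$. Indeed $\E\rho_k(\sigma)$ is constant by transitivity, and its integral is $1$.

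Finner's inequality \cite{Finner} states that under the first condition in \eqref{eq:weights}, non-negative functions $f_k$ of $(X_i)_{i\in S_k}$ satisfy $\E\prod_kf_k^{\alpha_k}\le\prod_k(\E f_k)^{\alpha_k}$. We apply Jensen's inequality, and then Finner's at each $\sigma$:
\[
F\Big(\sum_k\alpha_kH_k\Big)-\sum_k\alpha_kF(H_k)
=\E\log\int\prod_k\rho_k^{\alpha_k}\,\de\mu
\le\log\int\prod_k(\E\rho_k)^{\alpha_k}\,\de\mu .
\]
The factors with $H_k$ invariant equal $1$. The others are powers of probability densities, with exponents summing to at most $1$. By H\"older's inequality the last integral is at most $1$.
\end{proof}

For example, three independent Hamiltonians of which two are invariant satisfy
\begin{equation}\label{eq:three}
2F(H_1+H_2+H_3)\le F(H_1+H_2)+F(H_1+H_3)+F(H_2+H_3).
\end{equation}
This is not a formal consequence of convexity and subadditivity of $\beta\mapsto F(\sum_i\beta_iH_i)$. The function $\max\{\|\beta\|_\infty,\|\beta\|_1-1\}$ on $\R^3$ is convex, and subadditive on vectors with disjoint supports, but for it \eqref{eq:three} would read $4\le3$.

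We next show that Theorem~\ref{thm:main} cannot be improved at leading order. Let $R$ be $\{0,1\}$ or $[-1,1]$; the second choice is needed in Section~\ref{sec:quantum}. Write $\circ$ for the entrywise product. We call $\Phi:\R^n\to\R$ \emph{$R$-admissible} if $\Phi(0)=0$ and two conditions hold. First, for every finite family of $\alpha_k\ge0$, $r^k\in R^n$ and $\beta^k\in\R^n$,
\begin{equation}\label{eq:A}
\Phi\Big(\sum_k\alpha_k\,r^k\circ\beta^k\Big)\le\sum_k\alpha_k\Phi(\beta^k)
\qquad\text{whenever}\quad\max_i\sum_k\alpha_k(r^k_i)^2\le1 .
\end{equation}
Second, for all $\beta$,
\begin{equation}\label{eq:B}
\Phi(2\beta)\le2\Phi(\beta)+\log2 .
\end{equation}
For $R=\{0,1\}$, condition \eqref{eq:A} combines Theorem~\ref{thm:main} with the monotonicity $\Phi(r\circ\beta)\le\Phi(\beta)$. Condition \eqref{eq:B} expresses non-negativity of entropy. Finally, set
\[
\cP=\Big\{(a,b)\in\R^n\times[0,\infty)^n:\sum_ib_i\le\log2\Big\},
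\qquad
\psi^R_{a,b}(\beta)=\sum_{i=1}^n\max_{r\in R}\big(ra_i\beta_i-r^2b_i\big).
\]
In particular $\psi^{\{0,1\}}_{a,b}(\beta)=\sum_i(a_i\beta_i-b_i)_+$.

\begin{theorem}\label{thm:converse}
For $\Phi:\R^n\to\R$ the following are equivalent.
\begin{enumerate}
\item[(a)] For each $N$ there are independent centered Hamiltonians $H_{N,1},\dots,H_{N,n}$ on a homogeneous space $\Sigma_N$ with $|\Sigma_N|\le2^N$, all but at most one of them invariant, such that
\[
\lim_{N\to\infty}\frac1NF\Big(\sum_i\beta_iH_{N,i}\Big)=\Phi(\beta)\qquad\text{for all }\beta\in\R^n.
\]
\item[(b)] $\Phi$ is $\{0,1\}$-admissible.
\item[(c)] $\Phi(\beta)=\max_{(a,b)\in\mathcal A}\sum_i(a_i\beta_i-b_i)_+$ for some set $\mathcal A\subseteq\cP$.
\end{enumerate}
When these hold, one can take $\Sigma_N=\{-1,1\}^N$ with $\cG=\mathbb Z_2^N$ acting by sign flips, and every $H_{N,i}$ invariant. One can also arrange that $H_{N,i}$ and $H_{N,j}$ have the same law whenever $\Phi$ is symmetric in $\beta_i$ and $\beta_j$.
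\end{theorem}

The proof uses a family of examples given in Subsection~\ref{sub:cubes}, and the following duality lemma. The lemma is a version with temperatures of the fact that monotone, fractionally subadditive set functions are maxima of additive ones \cite{Feige}.

\begin{lemma}\label{lem:dual}
Suppose that $\Phi(0)=0$ and \eqref{eq:A} holds. For each $\beta^*\in\R^n$ there are $a\in\R^n$ and $b\in[0,\infty)^n$ such that $\psi^R_{a,b}\le\Phi$, with equality at $\beta^*$. If \eqref{eq:B} holds as well, we may take $(a,b)\in\cP$.
\end{lemma}

\begin{proof}
Taking a single term with $r^1=0$ in \eqref{eq:A} shows that $\Phi\ge0$. For $\beta\in\R^n$ and $c\in(0,\infty)^n$, define
\[
\Psi(\beta,c)=\inf\Big\{\sum_k\alpha_k\Phi(\beta^k):\ \sum_k\alpha_k\,r^k\circ\beta^k=\beta,\quad\sum_k\alpha_k(r_i^k)^2\le c_i\ \text{ for all }i\Big\},
\]
where the infimum is over finite families as in \eqref{eq:A}. It is finite, since one may use a single term with $r^1=\mathbf 1$ and $\alpha_1=\min_ic_i$. By \eqref{eq:A} we have $\Psi(\beta,\mathbf1)=\Phi(\beta)$.

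Rescaling the weights shows that $\Psi$ is positively homogeneous, and concatenating families shows that it is subadditive. So $\Psi$ is convex on an open cone and has a subgradient $(a,-b)$ at $(\beta^*,\mathbf1)$. By homogeneity,
\[
\Psi(\beta,c)\ge a\cdot\beta-b\cdot c,\qquad \Phi(\beta^*)=a\cdot\beta^*-b\cdot\mathbf1 .
\]
Since $\Psi$ is non-increasing in $c$, we have $b\ge0$. For $r\in R^n$ and $c_i=r_i^2+\varepsilon$,
\[
\Phi(\beta)\ge\Psi(r\circ\beta,c)\ge\sum_i(r_ia_i\beta_i-r_i^2b_i)-\varepsilon\,b\cdot\mathbf1 .
\]
Hence $\Phi\ge\psi^R_{a,b}$, and the choice $r=\mathbf1$ gives equality at $\beta^*$. Under \eqref{eq:B},
\[
2a\cdot\beta^*-b\cdot\mathbf1\le\Phi(2\beta^*)\le2a\cdot\beta^*-2b\cdot\mathbf1+\log2,
\]
so $b\cdot\mathbf1\le\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Assume (a) and write $H_\beta=\sum_i\beta_iH_{N,i}$. For $r\in\{0,1\}^n$, the Hamiltonians $H=H_{r\circ\beta}$ and $H'=H_\beta-H$ are independent and centered, and at least one is invariant. Thus $\E\rho_H\equiv1$ or $\E H'\equiv0$, and in either case
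\[
F(H+H')-F(H)=\E\log\int e^{H'}\rho_H\,\de\mu\ge\int\E[H']\,\E[\rho_H]\,\de\mu=0 .
\]
So $F(H_{r\circ\beta})\le F(H_\beta)$. Now \eqref{eq:A} follows from Theorem~\ref{thm:main}, applied to the Hamiltonians $H_{r^k\circ\beta^k}$ with $X_i=H_{N,i}$ and $S_k=\{i:r^k_i=1\}$. The second condition in \eqref{eq:weights} holds because every non-invariant term involves the one exceptional index. Also $Z(2H)\le|\Sigma_N|\,Z(H)^2$, which gives \eqref{eq:B}. This proves (b).

Lemma~\ref{lem:dual} shows that (b) implies (c).

Assume (c). Take a dense sequence $(\beta^k)_{k\ge1}$ in $\R^n$, and let $(a^k,b^k)\in\mathcal A$ attain the maximum at $\beta^k$. For each $K$, Proposition~\ref{prop:cubes} below gives Hamiltonians of the required kind whose normalized free energies converge to $\Phi$ at $\beta^1,\dots,\beta^K$. If $K$ grows slowly enough with $N$, we obtain convergence at every $\beta^k$. The free energies and $\Phi$ are finite convex functions of $\beta$, so convergence on a dense set implies convergence everywhere.
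\end{proof}

The size restriction plays no role for linear inequalities. Suppose only that $\Phi(0)=0$ and that \eqref{eq:A} holds with $R=\{0,1\}$. Any finitely many pairs $(a,b)$ from Lemma~\ref{lem:dual} lie in $\cP$ after multiplication by a small $c>0$. Proposition~\ref{prop:cubes} then realizes $c\Phi$ at any prescribed finite set of points. Consequently, \emph{every linear inequality between finitely many values $F(\sum_i\beta_iH_i)$ that holds for all independent centered invariant Hamiltonians follows from \eqref{eq:A} and $F(0)=0$}.

At finite size there is a further, non-linear constraint, which has the form of an entropy power inequality. It settles the range of the three quantities in \eqref{eq:sellke}.

\begin{theorem}\label{thm:reverse}
Let $H_1,H_2$ be independent and centered, with $H_1$ invariant. Put $F_i=F(H_i)$ and $F_{12}=F(H_1+H_2)$. Then $F_1,F_2\ge0$ and
\begin{equation}\label{eq:range}
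\tfrac12\log\big(e^{2F_1}+e^{2F_2}-1\big)\le F_{12}\le F_1+F_2 .
\end{equation}
Every triple satisfying these inequalities is attained by independent centered invariant Hamiltonians on $\{-1,1\}^2$.
\end{theorem}

\begin{proof}
Non-negativity is Jensen's inequality, and the upper bound is \eqref{eq:sellke}. For the lower bound, write $\GM[A]=\exp\E\log A$ for the geometric mean. If $A,B\ge0$ and $\log(A+B)$ is integrable, then
\begin{equation}\label{eq:GM}
\GM[A+B]\ge\GM[A]+\GM[B],
\end{equation}
because $\GM[\frac A{A+B}]+\GM[\frac B{A+B}]\le\E[\frac A{A+B}]+\E[\frac B{A+B}]=1$. For deterministic $y\in C(\Sigma)$, set
\[
f(y)=F(H_1+y),\qquad V(y)=e^{2f(y)}-Z(y)^2 .
\]
Both $f$ and $Z$ are continuous in the uniform norm and unchanged under $y\mapsto y^g$. We claim that
\begin{equation}\label{eq:midpoint}
V\big(\tfrac12(y+y^g)\big)\le V(y)\qquad\text{for all }y\in C(\Sigma),\ g\in\cG .
\end{equation}

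Let $u=\frac12(y+y^g)$ and $d=\frac12(y-y^g)$. Symmetrizing a double integral gives, for any $h\in C(\Sigma)$,
\[
Z(h+d)Z(h-d)=Z(h)^2+Q(h),\qquad
Q(h)=\iint e^{h(\sigma)+h(\tau)}\big[\cosh(d(\sigma)-d(\tau))-1\big]\,\mu(\de\sigma)\mu(\de\tau).
\]
If $d$ is constant then $Q\equiv0$. Otherwise $Q>0$, and Jensen's inequality gives
\[
\log Q(u+H_1)\ge\log Q(u)+\iint\big(H_1(\sigma)+H_1(\tau)\big)\,\nu(\de\sigma,\de\tau),
\]
where $\nu$ is the deterministic probability measure proportional to the integrand of $Q(u)$. Since $\E H_1\equiv0$, in both cases $\GM[Q(u+H_1)]\ge Q(u)$. Using $u+d=y$, $u-d=y^g$ and \eqref{eq:GM}, we find
\[
e^{2f(y)}=\GM\big[Z(u+H_1)^2+Q(u+H_1)\big]\ge e^{2f(u)}+Q(u)=e^{2f(u)}+Z(y)^2-Z(u)^2 .
\]
This is \eqref{eq:midpoint}.

We now average $y$ down to a constant, in the manner of von Neumann's construction of Haar measure. The orbit of $y$ is compact in $C(\Sigma)$, hence so is its closed convex hull $\mathcal K$. Let $z$ minimize the $L^2(\mu)$ norm on the non-empty compact set $\{z\in\mathcal K:V(z)\le V(y)\}$. By \eqref{eq:midpoint}, this set contains $\frac12(z+z^g)$. As $z^g$ has the same norm as $z$, strict convexity forces $z^g=z$ for every $g$. So $z$ is constant, and its value must be $\bar y=\int y\,\de\mu$. The inequality $V(y)\ge V(\bar y)$ reads
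\[
e^{2f(y)}\ge Z(y)^2+e^{2\bar y}\big(e^{2F_1}-1\big).
\]
Substituting $y=H_2$ and applying \eqref{eq:GM} again gives $e^{2F_{12}}\ge e^{2F_2}+e^{2F_1}-1$.

For the last statement, take $H_1=s\varepsilon_1\sigma_1$ and $H_2=t\varepsilon_2\sigma_J$. Here $\varepsilon_1,\varepsilon_2$ are uniform signs, $J\in\{1,2\}$ is random, and the three are independent. Then $F_1=\log\cosh s$ and $F_2=\log\cosh t$ take arbitrary non-negative values. If $J\equiv2$, the upper bound is attained. If $J\equiv1$, the lower bound is attained, since $\cosh(s+t)\cosh(s-t)=\cosh^2s+\cosh^2t-1$. Finally $F_{12}$ is affine in $\mathbb P(J=1)$, so it takes all intermediate values.
\end{proof}

With $p=1-e^{-2F_1}\le2F_1$, the lower bound gives $e^{2(F_{12}-F_1-F_2)}\ge1-p+pe^{-2F_2}\ge e^{-2pF_2}$. Hence
\[
0\le F_1+F_2-F_{12}\le2F_1F_2 .
\]
So for centered Hamiltonians, \eqref{eq:sellke} is always tight to first order when the free energies are small. On the other hand, the lower bound in \eqref{eq:range} exceeds $\max(F_1,F_2)$ by at most $\frac12\log2$. This is why it leaves no trace in Theorem~\ref{thm:converse} beyond monotonicity.

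\begin{remark}\label{rem:related}
Apart from \cite{Sellke}, the closest work concerns Gaussian disorder. Auffinger and Chen \cite{AC} showed that the Parisi formula is concave in the squared inverse temperature. Boursier, Chen, Ho, Issa and Mourrat \cite[Proposition 5.5]{BCHIM} proved that on any finite homogeneous space, the free energy of a centered invariant Gaussian Hamiltonian is concave in its covariance. This implies that $F(\beta H)/\beta^2$ is non-increasing, so for classical Gaussian Hamiltonians that consequence of Theorem~\ref{thm:main} is not new. Theorems~\ref{thm:main}, \ref{thm:converse} and \ref{thm:reverse} do not require Gaussian disorder. We show below that concavity fails both for sums of i.i.d.\ non-Gaussian terms and for Gaussian quantum Hamiltonians, while fractional subadditivity holds in both settings. We do not characterize the smaller class of classical Gaussian limits.
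\end{remark}

\section{Examples}

We first apply Theorem~\ref{thm:main} to standard models. We then construct the models needed for Theorem~\ref{thm:converse}.

\subsection{Constraint Satisfaction Problems and Other I.I.D.\ Sums}

\begin{corollary}\label{cor:iid}
Let $H_1,H_2,\dots$ be i.i.d.\ and invariant, and let $H_0$ be any Hamiltonian independent of them. Set $f_m=F(H_1+\dots+H_m)$ and $\tilde f_m=F(H_0+H_1+\dots+H_m)$. For $0\le k<m$,
\[
\frac{\tilde f_m-\tilde f_k}{m-k}\le\frac{f_m}{m}.
\]
In particular $f_m/m$ is non-increasing in $m$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, give weight $\binom mk^{-1}$ to $H_0+\sum_{i\in S}H_i$ for each $S\subseteq[m]$ of size $k$. Give weight $1-k/m$ to $H_1+\dots+H_m$. Every summand receives total weight $1$, so $\tilde f_m\le\tilde f_k+(1-k/m)f_m$. The last claim is the case $H_0=0$.
\end{proof}

This applies at positive temperature to random SAT, NAE-SAT and the Ising and spherical perceptrons, where $H_i$ is the penalty from the $i$-th constraint. Their invariance is noted in \cite[Section 2.4]{Sellke}. In each of them, the free energy per constraint is monotone in the number of constraints at every system size. Iterating \eqref{eq:sellke} gives $f_m/m\le f_k/k$ when $k$ divides $m$. For a single increment $\tilde f_m-\tilde f_{m-1}$, it gives the bound $f_1$ in place of $f_m/m$.

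\subsection{Spin Glasses in an Arbitrary Background}

Let $H$ be a centered invariant Gaussian Hamiltonian, and let $H_0$ be any independent Hamiltonian. Write $\sqrt t\,H$ as a sum of $m$ i.i.d.\ terms. Corollary~\ref{cor:iid} gives, for rational $s/t$ and then by continuity,
\begin{equation}\label{eq:gauss}
\frac{F(H_0+\sqrt t\,H)-F(H_0+\sqrt s\,H)}{t-s}\le\frac{F(\sqrt t\,H)}{t},\qquad0\le s<t .
\end{equation}

Suppose that $H$ is an Ising or spherical mixed $p$-spin Hamiltonian with covariance $N\xi(\sigma\cdot\tau/N)$. Let $\langle\cdot\rangle$ denote the average over two independent samples from the Gibbs measure of $H_0+\beta H$. Letting $s\uparrow t=\beta^2$ and using Gaussian integration by parts, we get
\[
\E\big\langle\xi(\sigma\cdot\tau/N)\big\rangle\ \ge\ \xi(1)-\frac{2F(\beta H)}{N\beta^2}.
\]
The right side does not involve $H_0$. It is $2/(N\beta^2)$ times the gap between the annealed and quenched free energies of $\beta H$. Whenever this gap has order $N$, no independent potential can make the overlap vanish. The same limit applied to \eqref{eq:sellke} gives only the lower bound $0$.

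\subsection{Competing Random Subcubes}\label{sub:cubes}

The next model has $K$ phases, in each of which the summands act on disjoint sets of spins. Although the summands are independent, they are forced to use the same phase. Random subcubes were used as a toy model for constraint satisfaction in \cite{MZ}.

\begin{proposition}\label{prop:cubes}
Let $(a^k,b^k)\in\cP$ for $k\in[K]$, and put $\Phi_K=\max_k\psi^{\{0,1\}}_{a^k,b^k}$. Let $\Phi:\R^n\to\R$ be any function with $\Phi\ge\Phi_K$. There are independent centered $\mathbb Z_2^N$-invariant Hamiltonians $H_{N,i}$ on $\{-1,1\}^N$ such that for every $\beta$,
\[
\Phi_K(\beta)-o(1)\le\frac1NF\Big(\sum_i\beta_iH_{N,i}\Big)\le\Phi(\beta)+o(1).
\]
Moreover $H_{N,i}$ and $H_{N,j}$ have the same law whenever $\Phi$ is symmetric in $\beta_i$ and $\beta_j$.
\end{proposition}

We first fix a family of sets, which will be used again in Section~\ref{sec:quantum}. A \emph{label} is a pair $v=(k,j)\in[K]\times[n]$. We call $k$ its \emph{phase}, and write $a_v=a^k_j$ and $b_v=b^k_j$. Two labels \emph{conflict} if they are equal or have different phases.

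Let $N$ be large and $\ell=\lfloor\sqrt N\rfloor$. Choose disjoint blocks $B_{vw}\subseteq[N]$ of size $\ell$, one for each unordered pair of conflicting labels, including $v=w$. This leaves $N'=N-O(\sqrt N)$ coordinates. For each phase $k$ separately, choose disjoint sets $D'_{(k,1)},\dots,D'_{(k,n)}$ of these remaining coordinates, with $|D'_v|=\lfloor b_vN'/\log2\rfloor$. This is possible because $(a^k,b^k)\in\cP$. Let $D_v$ be the union of $D'_v$ and all the blocks $B_{vw}$. Then
\begin{equation}\label{eq:sets}
|D_v|\log2=b_vN+o(N),\qquad
\begin{cases}
|D_v\cap D_w|\ge\ell&\text{if $v,w$ conflict},\\
D_v\cap D_w=\emptyset&\text{otherwise}.
\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cubes}]
Write $i\sim j$ if $\Phi$ is unchanged by exchanging $\beta_i$ and $\beta_j$. This is an equivalence relation, and $\Phi$ is invariant under all permutations that preserve each class.

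For each $i\in[n]$ and each label $v=(k,j)$ with $j\sim i$, let $C_{i,v}$ be the subcube obtained by fixing the coordinates in $D_v$ to uniform signs. Choose all these subcubes independently. Set
\[
H_{N,i}(\sigma)=
\begin{cases}
Na_v&\text{if $v$ is the unique label with }\sigma\in C_{i,v},\\
0&\text{if there is no such label or more than one}.
\end{cases}
\]
These Hamiltonians are independent and invariant, and have equal laws within each class. Their means are constants of size $O(N2^{-\ell})$. Centering therefore changes the free energy by $o(1)$, and we may ignore it.

Let $\mathcal E$ be the event that $C_{i,v}\cap C_{i',w}=\emptyset$ whenever $(i,v)\ne(i',w)$ and $v,w$ conflict. By \eqref{eq:sets}, $\mathbb P(\mathcal E^c)=O(2^{-\ell})$. Put $Z=Z(\sum_i\beta_iH_{N,i})$. Since $|\log Z|=O(N)$ always, it suffices to estimate $Z$ on $\mathcal E$.

For the upper bound, fix $\sigma$. Let $S$ be the set of $i$ for which $\sigma$ lies in exactly one cube $C_{i,v}$. On $\mathcal E$, no two of the corresponding labels conflict. They therefore have the form $(k,\pi(i))$, with a common phase $k$ and an injection $\pi:S\to[n]$ satisfying $\pi(i)\sim i$. By \eqref{eq:sets}, the configurations with given $(S,k,\pi)$ contribute at most
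\[
\exp\Big(N\sum_{i\in S}\big(a^k_{\pi(i)}\beta_i-b^k_{\pi(i)}\big)+o(N)\Big)
\]
to $Z$. Extend $\pi$ to a permutation preserving each class, and define $\beta'$ by $\beta'_{\pi(i)}=\beta_i$. The sum in the exponent is at most $\Phi_K(\beta')\le\Phi(\beta')=\Phi(\beta)$. There are $O(1)$ triples $(S,k,\pi)$, so $\log Z\le N\Phi(\beta)+o(N)$.

For the lower bound, let $k$ attain the maximum in $\Phi_K(\beta)$. Put $S=\{i:a^k_i\beta_i>b^k_i\}$ and $C=\bigcap_{i\in S}C_{i,(k,i)}$, which is the whole cube if $S$ is empty. Then $\mu(C)=\exp(-N\sum_{i\in S}b_i^k+o(N))$. Consider any cube $C_{i',w}$ not appearing in this intersection. If $w$ conflicts with some $(k,i)$ with $i\in S$, then on $\mathcal E$ this cube misses $C$. Otherwise $D_w$ is disjoint from the coordinates fixed by $C$, so the cube covers a fraction at most $2^{-\ell}$ of $C$. For large $N$, the Hamiltonian therefore equals $N\sum_{i\in S}a^k_i\beta_i$ on at least half of $C$. Hence $\log Z\ge N\Phi_K(\beta)-o(N)$.
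\end{proof}

As an illustration, apply Theorem~\ref{thm:converse} to $\Phi(\beta)=\max\{\max_i(\beta_i)_+,\frac12\sum_i(\beta_i)_+\}$ on $\R^3$. We obtain three i.i.d.\ invariant Hamiltonians with $(f_1,f_2,f_3)/N\to(1,1,\frac32)$. Thus \eqref{eq:three} is asymptotically an equality, while concavity of $m\mapsto f_m$ fails by an amount of order $N$.

\section{Extension to Quantum Hamiltonians}\label{sec:quantum}

Let $M$ be a random Hermitian matrix of fixed size, and let $\tr$ be the trace normalized by $\tr I=1$. Define
\[
F(M)=\E\log\tr e^M,\qquad\rho_M=e^M/\tr e^M .
\]
We call $M$ \emph{balanced} if $\E\rho_M=I$. This holds if the law of $M$ is invariant under conjugation by a compact group of unitaries which almost surely averages $e^M$ to a scalar matrix. That is the hypothesis of \cite[Theorem 3.1]{Sellke}, which the next result contains.

\begin{theorem}\label{thm:qmain}
Theorem~\ref{thm:main} holds for random Hermitian matrices $M_1,\dots,M_m$, with ``balanced'' in place of ``invariant''.
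\end{theorem}

\begin{proof}
Lieb \cite[Corollary 6.1]{Lieb} proved that for Hermitian $L$ and $p_k\ge0$ with $\sum_kp_k\le1$, the map
\[
(A_k)_k\mapsto\tr\exp\Big(L+\sum_kp_k\log A_k\Big)
\]
is jointly concave on positive definite matrices. We apply this one random variable at a time, as is done for matrix concentration in \cite{Tropp}. For $0\le j\le n$, put
\[
\rho_k^{(j)}=\E[\rho_{M_k}\mid X_{j+1},\dots,X_n],\qquad
T_j=\E\tr\exp\Big(\sum_k\alpha_k\log\rho_k^{(j)}\Big).
\]
The matrix $\rho_k^{(j-1)}$ depends on $X_j$ only if $j\in S_k$, and these $k$ have total weight at most $1$. Absorb the other terms into $L$. Jensen's inequality in $X_j$ then gives $T_{j-1}\le T_j$.

In $T_n$ the balanced terms vanish. The remaining weights sum to at most $1$, and the convex function $A\mapsto\log\tr e^A$ is zero at $0$ and at each $\log\E\rho_{M_k}$. Hence $T_n\le1$. A last use of Jensen's inequality gives
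\[
F\Big(\sum_k\alpha_kM_k\Big)-\sum_k\alpha_kF(M_k)\le\log T_0\le0 .\qedhere
\]
\end{proof}

\subsection{Application to the Quantum SK and SYK Models}

A \emph{Gaussian Pauli Hamiltonian} on $N$ qubits is a matrix
\[
M=\sum_{P\in\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes N}}J_P\,P,
\]
where the $J_P$ are independent centered Gaussians with arbitrary, possibly zero, variances. Conjugation by a Pauli string only changes signs of the $J_P$. Averaging any matrix over these conjugations gives a scalar matrix. So $M$ is balanced. Examples are the quantum SK model with Gaussian transverse field and, through the Jordan--Wigner representation, the SYK model.

By Theorem~\ref{thm:qmain}, the proof of \eqref{eq:gauss} applies to $M$ and any independent background $M_0$. With $M_0=0$, it shows that $F(\beta M)/\beta^2$ is non-increasing in $\beta>0$. For the SYK model this strengthens the subadditivity in $\beta^2$ of \cite[Corollary 3.3]{Sellke}. One may also take $M$ to be the classical SK Hamiltonian and $M_0=h\sum_i\sigma^x_i$. Then \eqref{eq:gauss} bounds the free energy increments of the quantum SK model with constant transverse field by the classical free energy, uniformly in $h$.

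\subsection{Application to General Gaussian Pauli Hamiltonians}

Gaussian disorder can be split into arbitrarily many independent pieces. This makes Theorem~\ref{thm:qmain} strong enough to characterize the limits in the Gaussian quantum case too.

\begin{theorem}\label{thm:qconverse}
For $\Phi:\R^n\to\R$ the following are equivalent.
\begin{enumerate}
\item[(a)] For each $N$ there are independent Gaussian Pauli Hamiltonians $M_{N,1},\dots,M_{N,n}$ on $N$ qubits such that $N^{-1}F(\sum_i\beta_iM_{N,i})\to\Phi(\beta)$ for all $\beta\in\R^n$.
\item[(b)] $\Phi$ is $[-1,1]$-admissible.
\item[(c)] $\Phi=\max_{(a,b)\in\mathcal A}\psi^{[-1,1]}_{a,b}$ for some set $\mathcal A\subseteq\cP$.
\end{enumerate}
\end{theorem}

To realize a maximum of free energies, we place random energy models in incompatible bases. This is modelled on the quantum random energy model, whose free energy is the larger of a classical and a paramagnetic one \cite{Gold,MW}. The required estimate is the following.

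\begin{lemma}\label{lem:orth}
If $A_1,\dots,A_K$ are Hermitian and $\|A_kA_l\|\le1$ for all $k\ne l$, then
\[
\tr e^{A_1+\dots+A_K}\le e^{2K}\sum_k\big(1+\tr e^{A_k}\big).
\]
\end{lemma}

\begin{proof}
Let $h(x)=x^{-1/2}$ for $x\ge1$ and $h(x)=0$ otherwise, and set $Y_k=h(A_k)A_k$. Then $A_k\preceq Y_k^2+I$ and $e^{Y_k^2}\preceq I+e^{A_k}$. Since $|h|\le1$, we also have $\|Y_kY_l\|\le1$ for $k\ne l$. The block row $Y=(Y_1\ \cdots\ Y_K)$ therefore satisfies
\[
YY^*=\sum_kY_k^2,\qquad Y^*Y\preceq\mathrm{diag}(Y_1^2,\dots,Y_K^2)+KI .
\]
The spectrum of $Y^*Y$ is that of $YY^*$ with zeros added. The map $A\mapsto\Tr e^A$ is monotone, where $\Tr$ is the ordinary trace. Thus
\[
\Tr e^{\sum_kA_k}\le e^K\Tr e^{YY^*}\le e^K\Tr e^{Y^*Y}\le e^{2K}\sum_k\Tr e^{Y_k^2}\le e^{2K}\sum_k\Tr\big(I+e^{A_k}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qconverse}]
We drop the index $N$ and the superscript on $\psi$.

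Assume (a). Condition \eqref{eq:B} follows from $\Tr e^{2M}\le(\Tr e^M)^2$. We prove \eqref{eq:A} at finite $N$. After shrinking and perturbing the $r^k$, we may assume by continuity that each $(r_i^k)^2$ is a positive multiple of $1/L$ for some integer $L$. Write $M_i=\sum_{l=1}^LM_{i,l}$, where the $M_{i,l}$ are independent copies of $M_i/\sqrt L$. For each $k$ and each tuple $T=(T_1,\dots,T_n)$ of subsets of $[L]$ with $|T_i|=(r_i^k)^2L$, set
\[
M^{k,T}=\sum_i\frac{\beta_i^k}{r_i^k}\sum_{l\in T_i}M_{i,l}.
\]
This has the law of $\sum_i\beta^k_iM_i$. Divide the weight $\alpha_k$ equally among these tuples. The terms involving a given $M_{i,l}$ have total weight $\sum_k\alpha_k(r^k_i)^2\le1$. The weighted sum of all terms is $\sum_i(\sum_k\alpha_kr_i^k\beta^k_i)M_i$. So Theorem~\ref{thm:qmain} gives \eqref{eq:A}, and (b) holds.

Lemma~\ref{lem:dual} shows that (b) implies (c).

Assume (c). By the diagonal argument from the proof of Theorem~\ref{thm:converse}, it suffices to realize finite maxima $\Phi_K=\max_{k\le K}\psi_{a^k,b^k}$ with $(a^k,b^k)\in\cP$. We may take all $b^k_i>0$, since such pairs are dense in $\cP$ and $|\psi_{a,b}-\psi_{a,b'}|\le\|b-b'\|_1$.

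\medskip\noindent\emph{Construction.}
Use the labels and sets of Subsection~\ref{sub:cubes}. For $e\in D_v$, let $\tau_{v,e}=\sigma^x_e$ if $e\in B_{vw}$ for some label $w$ of larger phase than $v$. Otherwise let $\tau_{v,e}=\sigma^z_e$. Define
\[
W_v=\sum_{x\in\{-1,1\}^{D_v}}g_{v,x}\prod_{e\in D_v}\frac{I+x_e\tau_{v,e}}2,
\qquad g_{v,x}\sim\mathcal N\Big(0,\frac{Na_v^2}{2b_v}\Big),
\]
with all $g_{v,x}$ independent. The Pauli coefficients of $W_v$ are the Walsh coefficients of $x\mapsto g_{v,x}$, so they are independent centered Gaussians. Thus $M_i=\sum_kW_{(k,i)}$ are independent Gaussian Pauli Hamiltonians. Fix $\beta$ and write
\[
\sum_i\beta_iM_i=\sum_kA_k,\qquad A_k=\sum_i\beta_iW_{(k,i)} .
\]

We use Derrida's formula for the random energy model (\cite{Derrida}; see \cite[Section 9.1]{Bovier}). For $2^d$ i.i.d.\ variables $g_x\sim\mathcal N(0,d)$, it states that
\[
\lim_{d\to\infty}\frac1d\,\E\log\Big(2^{-d}\sum_xe^{tg_x}\Big)=\max_{|u|\le\sqrt{2\log2}}\Big(tu-\frac{u^2}2\Big).
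\]
The convergence is locally uniform in $t$ by convexity. The terms of $A_k$ act on disjoint sets of qubits, so $\tr e^{A_k}$ is a product of such partition functions. By \eqref{eq:sets} and Gaussian concentration,
\begin{equation}\label{eq:rem}
N^{-1}\log\tr e^{A_k}\to\psi_{a^k,b^k}(\beta)\qquad\text{in }L^1 .
\end{equation}
The $A_k$ are independent with mean zero, so Jensen's inequality gives $F(\sum_lA_l)\ge F(A_k)$ for each $k$. Hence $\liminf_NN^{-1}F(\sum_lA_l)\ge\Phi_K(\beta)$.

\medskip\noindent\emph{Upper bound.}
Fix $\varepsilon>0$, and call $g_{v,x}$ \emph{large} if $|g_{v,x}|>\varepsilon N$. This has probability at most $2e^{-cN}$ for some $c>0$ independent of $N$. Define $W'_v$ and $A'_k$ by keeping only the large coefficients, so that $\|A_k-A_k'\|\le\varepsilon N\|\beta\|_1$.

Let $v,w$ have different phases. On each qubit of $D_v\cap D_w$ outside $B_{vw}$, both labels use $\sigma^z$. So there is a product basis of the qubits outside $B_{vw}$ in which $W'_v$ and $W'_w$ are both block diagonal, with $2^{N-\ell}$ blocks of size $2^\ell$. Within each block, one operator is diagonal in the $\sigma^x$ basis and the other in the $\sigma^z$ basis. Inner products between these two bases have modulus $2^{-\ell/2}$.

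Fix an integer $q>(\log2)/c$. Each block of either operator involves $2^\ell$ independent coefficients. The probability that some block contains at least $q$ large ones is at most
\[
2^{N+1}\big(2^{\ell+1}e^{-cN}\big)^q\to0 .
\]
Also $\max|g_{v,x}|\le N^2$ with probability tending to $1$. Outside these two exceptional events, every block of $W'_v$ and $W'_w$ is a combination of fewer than $q$ rank-one projections, with coefficients bounded by $N^2$. Therefore
\[
\|W'_vW'_w\|\le q^2N^42^{-\ell/2}\to0 .
\]

It follows that Lemma~\ref{lem:orth} applies to $A'_1,\dots,A'_K$ with probability tending to $1$. The function $\log\tr e^A$ is $1$-Lipschitz in operator norm, and $\Phi_K\ge0$. With \eqref{eq:rem}, we obtain
\[
N^{-1}\log\tr e^{\sum_kA_k}\le\Phi_K(\beta)+(K+1)\varepsilon\|\beta\|_1+\varepsilon
\]
with probability tending to $1$. Each $\|W_v\|$ is the largest modulus of at most $2^N$ Gaussians of variance $O(N)$, so the left side is bounded in $L^2$. We may therefore take expectations, let $N\to\infty$, and then let $\varepsilon\to0$.
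\end{proof}

\begin{remark}
For $n=1$, the limits in Theorem~\ref{thm:qconverse} are exactly the even convex functions with $\Phi(0)=0$ that satisfy \eqref{eq:B} and have $\Phi(\beta)/\beta^2$ non-increasing on $(0,\infty)$. Evenness, convexity and this monotonicity are special cases of \eqref{eq:A}. Conversely they imply $\Phi\ge0$, so terms with $r^k=0$ can be discarded, and then
\[
\Phi\Big(\sum_k\alpha_kr^k\beta^k\Big)\le\sum_k\alpha_k(r^k)^2\,\Phi(\beta^k/r^k)\le\sum_k\alpha_k\Phi(\beta^k).
\]
One such limit is $\max\{\psi_{1/4,0},\psi_{1,1/2}\}$, which equals $\max\{\beta/4,\beta^2/2\}$ on $[0,1]$. Its derivative jumps upward at $\beta=1/2$, so it is not concave in $\beta^2$. Thus the concavity theorem recalled in Remark~\ref{rem:related} does not extend to Gaussian Pauli Hamiltonians.
\end{remark}

\end{document}
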